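# The Weibull Limit of FDH Efficiency Scores by Dominated Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Free Disposal Hull (FDH) measures the efficiency of a production plan against a sample. Park, Simar and Weiner showed that its rescaled error is asymptotically Weibull, for any number of inputs and outputs. We give a simpler proof, in which the frontier enters only through the sign of a derivative along a fixed ray. The observations are iid. At one interior frontier point, the density must be positive and continuous from within the production set, and the frontier must be differentiable with nonzero partial derivatives. The Lipschitz conditions of the original theorem are not needed.

## 1 Introduction

Productivity Analysis compares a firm, which turns $p\ge1$ inputs into $q\ge1$ outputs, with the frontier of the *production set* $\Psi$. The usual measure is the radial *efficiency score* of Farrell [5] (1957). When $\Psi$ is unknown and possibly non-convex, the score is computed from the *Free Disposal Hull* of the data, introduced by Deprins, Simar and Tulkens [4] (1984).

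The sampling behaviour of this estimator has been studied by several authors. Korostelev, Simar and Tsybakov [8] (1995) treat the FDH as an estimator of the set. Park, Simar and Weiner [9] (1997) prove that the error of a score, multiplied by $n^{1/(p+q)}$, has a Weibull limit with an explicit parameter. Hwang, Park and Ryu [6] (2002) allow, for $p=q=1$, densities that vanish or explode at the frontier. Jeong and Simar [7] (2006) study an interpolated FDH. Daouia, Florens and Simar [1] (2010) apply extreme value theory for $q=1$, and Daouia, Simar and Wilson [2] (2017) reduce multivariate data to a univariate sample.

The extreme value derivation is short, but it starts from a condition on the tail of a univariate distribution (see [1], Corollary 2.1). Deducing that condition from the density and the frontier is the substance of the theorem in [9]. The simplest proof known to us that includes this step is the original one. It approximates a shrinking region under the frontier by a simplex, with error terms that must be uniform over the region.

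The present paper removes this approximation. We write the probability of the region exactly, as an integral over a fixed orthant. The limit of the integrand is read off from the sign of one derivative. The same sign at $p+q$ particular points, together with free disposal, gives a majorant, and dominated convergence finishes the proof.

We keep from [9] the reduction to the probability of one region and the coordinates in which its limit is a standard simplex. Rescaling at a boundary point is also a common device in stochastic geometry; Yukich [10] (2015) uses it for the maximal points of a sample. Our contribution is to show that free disposal makes the pointwise limit sufficient, so that the frontier needs no uniform approximation.

We assume iid observations, a density that is positive and continuous within $\Psi$ at the frontier point, and a frontier that is differentiable there with nonzero partial derivatives. These conditions are weaker than those of [9]. As in that paper, the point has positive coordinates and the data contain no noise.

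Section 2 fixes the notation. Section 3.1 contains the whole proof of the main theorem. Sections 3.2 and 3.3 state the other two theorems of [9], on moments and, under the original Lipschitz conditions, on estimating the Weibull parameter. They are proved in the appendix, which the main theorem does not use.

## 2 Frontier Analysis

### 2.1 Production set

Put $d:=p+q$. The set $\Psi\subset\mathbb R_+^d$ of feasible plans $w=(x,y)$ is closed, and the outputs feasible with a given input are bounded. It is *free disposal*:

$$(x,y)\in\Psi,\quad x'\ge x,\quad 0\le y'\le y\quad\Longrightarrow\quad (x',y')\in\Psi ,$$

with inequalities read componentwise. We fix a plan $(x_0,y_0)\in\Psi$ with positive coordinates. Free disposal will be used only for $x'\le x_0$, so $\Psi$ may be cut off at large inputs to make it compact, as it is assumed to be in [9].

Write $y^{(q)}:=(y^1,\dots,y^{q-1})$ and, where the maximum exists,

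$$g(x,y^{(q)}):=\max\{\eta\mid (x,y^{(q)},\eta)\in\Psi\},\qquad G(x,y):=y^q-g(x,y^{(q)}).$$

By free disposal, a plan $w\in\mathbb R^d_+$ at which $G$ is defined satisfies

$$w\in\Psi\iff G(w)\le0. \tag{1}$$

### 2.2 Efficiency

The output efficiency score is $\vartheta_0:=\max\{\vartheta\mid(x_0,\vartheta y_0)\in\Psi\}$. We denote the corresponding frontier point and the radial direction by

$$w_0:=(x_0,\vartheta_0y_0),\qquad v:=(0,y_0).$$

### 2.3 Free Disposal Hull (FDH)

The FDH score computed from $(X_1,Y_1),\dots,(X_n,Y_n)\in\Psi$ is

$$\widehat{\vartheta_0}:=\max_{i:X_i\le x_0}\ \min_{1\le l\le q}Y_i^l/y_0^l, \tag{2}$$

where an empty maximum is $0$. Its error $\Delta:=\vartheta_0-\widehat{\vartheta_0}$ lies in $[0,\vartheta_0]$ by free disposal.

## 3 The main results

### 3.1 Asymptotic distribution of $\widehat{\vartheta_0}$

**Assumption B I** *The observations are iid, with a density $f$ on $\mathbb R^d$ that vanishes outside $\Psi$.*

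**Assumption B II** *The restriction of $f$ to $\Psi$ is continuous at $w_0$, and $f_0:=f(w_0)>0$.*

**Assumption B III** *The function $g$ is defined near $(x_0,\vartheta_0y_0^{(q)})$ and differentiable at that point. There $\partial g/\partial x^k>0$ for $k\le p$, and $\partial g/\partial y^l<0$ for $l<q$.*

These assumptions follow from A I–A III of [9]. They imply $G(w_0)=0$: by (1) we have $G(w_0)\le0<G(w_0+tv)$ for small $t>0$, and $G$ is continuous at $w_0$.

Let $a:=\nabla G(w_0)$. Its first $p$ components are negative and the others are positive. Define

$$\overline y_0:=a\cdot v>0,\qquad D:=\operatorname{diag}\Big(\frac{\overline y_0}{a_1},\dots,\frac{\overline y_0}{a_d}\Big),\qquad \mu_{NW}:=\Big(\frac{f_0\,|\det D|}{d!}\Big)^{1/d}.$$

Since $|\det D|=\overline y_0^{\,d}/|a_1\cdots a_d|$, this is the "North West parameter" of [9], Definition A.2.

*An exact formula.* For $t\ge0$, let $p_{NW}(t)$ be the probability that an observation falls in the orthant

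$$NW_t:=\{(x,y)\in\mathbb R^d\mid x\le x_0,\ y\ge(\vartheta_0-t)y_0\}.$$

For $0<t<\vartheta_0$, formula (2) shows that $\Delta>t$ exactly when $NW_t$ contains no observation. Hence

$$P[\Delta>t]=(1-p_{NW}(t))^n. \tag{3}$$

Because of the signs in $D$, the affine map $w_t(u):=w_0+t(Du-v)$ takes $\mathbb R_+^d$ onto $NW_t$. Therefore

$$p_{NW}(t)=t^d\,|\det D|\int_{\mathbb R_+^d}f(w_t(u))\,du. \tag{4}$$

*The limit of the integrand.* Fix $u\in\mathbb R^d_+$ and put $s(u):=u_1+\dots+u_d$. At $t=0$ the function $t\mapsto G(w_t(u))$ vanishes and has derivative $a\cdot(Du-v)=\overline y_0\,(s(u)-1)$. By (1), for all sufficiently small $t>0$, depending on $u$,

$$w_t(u)\in\Psi\ \text{ if } s(u)<1,\qquad w_t(u)\notin\Psi\ \text{ if } s(u)>1. \tag{5}$$

Thus, by B I and B II, $f(w_t(u))\to f_0\,I_{\{s(u)<1\}}$ outside the null set $\{s(u)=1\}$.

*A majorant.* Apply (5) to $u=2e_1,\dots,2e_d$, where the $e_k$ are the unit vectors. For small $t$, all $d$ plans $w_t(2e_k)$ have positive coordinates and are infeasible. If $u\in\mathbb R_+^d$ has $u_k\ge2$, then $w_t(u)$ has no more input and no less output than $w_t(2e_k)$, so by free disposal it is infeasible too. Hence the integrand vanishes outside $[0,2]^d$. The image of this cube under $w_t$ shrinks to $w_0$, so for small $t$ the integrand is at most $(f_0+1)I_{[0,2]^d}$.

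The simplex $\{u\ge0\mid s(u)<1\}$ has volume $1/d!$, so dominated convergence in (4) gives

$$\lim_{t\downarrow0}\ t^{-d}\,p_{NW}(t)=\mu_{NW}^d. \tag{6}$$

Finally, take $t=zn^{-1/d}$ in (3). Then $np_{NW}(t)\to(\mu_{NW}z)^d$, so the right side of (3) tends to $\exp[-(\mu_{NW}z)^d]$. This proves Theorem 3.1 of [9] in the following form.

**Theorem 3.1** *Under B I, B II and B III, for every $z>0$,*

$$P\big[n^{1/(p+q)}(\vartheta_0-\widehat{\vartheta_0})\le z\big]\ \longrightarrow\ 1-\exp\big[-(\mu_{NW}z)^{p+q}\big]\qquad(n\to\infty).$$

The limit law is concentrated on $(0,\infty)$, so $n^{-1/(p+q)}$ is the exact rate of convergence. Two comments compare the argument with the original.

1) The proof in [9] rests on its Lemma A.3. That lemma uses a bound $O(t)$ for the diameter of $NW_t\cap\Psi$, which is stated there without proof. It then expands $f$ and $g$ uniformly over this set, and carries the remainder of $g$ inside an indicator function through a change of variables to a perturbed simplex. Here no remainder is estimated. The single statement (5) supplies both the limit and the localization.

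2) For this reason neither Lipschitz condition of [9] is needed, nor is continuity of $\nabla g$. For example, with $p=q=1$, a frontier equal to $x+|x-1|^{3/2}$ near $x_0=1$ satisfies B III but not A III.

### 3.2 Moments

Formulas (3) and (6) also give Theorem 3.3 of [9], again without Lipschitz conditions.

**Corollary 3.2** *Under B I, B II and B III, for every $r>0$,*

$$E[(\vartheta_0-\widehat{\vartheta_0})^r]=c_r\,\mu_{NW}^{-r}\,n^{-r/d}+o(n^{-r/d}),\qquad c_r:=\Gamma(1+r/d).$$

### 3.3 Estimating the parameter $\mu_{NW}$

For a bandwidth $\zeta>0$, the estimator proposed in [9] is

$$\widehat{\mu_{NW}}:=\zeta^{-1}\widehat p^{\,1/d},\qquad \widehat p:=\frac1n\,\sharp\{i\mid X_i\le x_0,\ Y_i\ge(\widehat{\vartheta_0}-\zeta)y_0\}.$$

To obtain rates for it we restore the Lipschitz conditions contained in A II and A III of [9].

**Assumption B IV** *As $w\to w_0$, we have $G(w)=a\cdot(w-w_0)+O(\|w-w_0\|^2)$ and, for $w\in\Psi$, $f(w)=f_0+O(\|w-w_0\|)$.*

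**Theorem 3.3** *Suppose that B I–B IV hold, that $\zeta\to0$, and that $\varepsilon:=\zeta^{-1}n^{-1/d}\to0$. Then*

$$E[\widehat{\mu_{NW}}]-\mu_{NW}=c_1\varepsilon+o(\varepsilon)+O(\zeta),\qquad E[(\widehat{\mu_{NW}}-\mu_{NW})^2]=O(\varepsilon^2+\zeta^2).$$

**Remark** *This contains Theorem 3.4 of [9], where the variance bound is $O(\varepsilon^2+\zeta)$. The choice $\zeta=n^{-1/(2d)}$ gives mean squared error $O(n^{-1/d})$. So the rate $n^{-2/(3d)}$, described as optimal in the 1997 version of [9], can be improved.*

The proof replaces the leave-one-out and leave-two-out calculations of [9] by conditioning on $\Delta$, which makes the count binomial.

## 4 Conclusions

In a free disposal set, one infeasible plan excludes a whole orthant. Thus $p+q$ such plans confine all relevant observations to a small box, and a limit along fixed rays determines the asymptotic distribution of the FDH score. Under B I–B III this gives the Weibull law, its parameter and its moments. We use Lipschitz conditions only to obtain rates for the estimator of that parameter.

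All results concern one fixed plan. Frontier points at which the density or a partial derivative vanishes are not covered, here or in [9].

## A Lemmas and proofs

We abbreviate $F:=p_{NW}$, $\mu:=\mu_{NW}$ and $V:=n^{1/d}\Delta$.

**Proof of Corollary 3.2** We use the same tail bound as [9]. By (6) and the monotonicity of $F$, there is $\alpha>0$ such that $F(t)\ge\alpha t^d$ on $(0,\vartheta_0)$. By (3) and $\Delta\le\vartheta_0$, it follows that $P[V>z]\le\exp(-\alpha z^d)$ for all $z>0$ and all $n$. Theorem 3.1 and dominated convergence yield

$$E[V^r]=\int_0^\infty rz^{r-1}P[V>z]\,dz\ \longrightarrow\ \int_0^\infty rz^{r-1}e^{-(\mu z)^d}dz=c_r\mu^{-r}.$$

q.e.d. ■

**Lemma A.1** *Under B I–B IV, $F(t)=(\mu t)^d+O(t^{d+1})$ as $t\downarrow0$.*

**Proof** For small $t$, the integrand in (4) is at most $(f_0+1)I_{[0,2]^d}$. On this cube, B IV gives $G(w_t(u))=t\,\overline y_0(s(u)-1)+O(t^2)$ uniformly. Hence, for some constant $K$, statement (5) holds simultaneously for all $u$ in the cube with $|s(u)-1|>Kt$. For these $u$ the integrand differs from its limit by $O(t)$, again by B IV. The rest of the cube has volume $O(t)$. So the integral equals $f_0/d!+O(t)$.

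q.e.d. ■

**Proof of Theorem 3.3** Let $n$ be large. We write $O_V(b)$ for a random variable bounded in absolute value by $b$ times a fixed polynomial in $V$. By Corollary 3.2 its expectation is $O(b)$.

Lemma A.1 and $F\le1$ give $F(t)^{1/d}=\mu t+O(t^2)$ and $F(t)=O(t^d)$, uniformly in $t\ge0$. Put $m:=F(\Delta+\zeta)$, so that $m\ge\alpha\zeta^d$. Since $\Delta=\zeta\varepsilon V$ and $(n\zeta^d)^{-1}=\varepsilon^d$,

$$B:=\frac{m^{1/d}}{\zeta}=\mu+\mu\varepsilon V+O_V(\zeta),\qquad \delta:=\frac{F(\Delta)+1/n}{m}=O_V(\varepsilon^d). \tag{7}$$

With $\rho:=\widehat p/m-1$ we have $\widehat{\mu_{NW}}=B(1+\rho)^{1/d}$. We claim that

$$|E[\rho\mid\Delta]|\le\delta,\qquad E[\rho^2\mid\Delta]\le\delta+\delta^2. \tag{8}$$

Let $T_i:=\vartheta_0-\min_lY_i^l/y_0^l$ if $X_i\le x_0$, and $T_i:=\infty$ otherwise. The $T_i$ are iid, satisfy $P[T_i\le t]=F(t)$, and have no finite atoms. Moreover,

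$$\Delta=\min(\vartheta_0,T_1,\dots,T_n),\qquad n\widehat p=\sharp\{i\mid T_i\le\Delta+\zeta\}.$$

If $\Delta=\vartheta_0$, then $\widehat p=0$ almost surely and $m=F(\Delta)$. So $\rho=-1$ and $\delta\ge1$, and (8) holds.

Given a value $\Delta<\vartheta_0$ and the index attaining it, the other $T_i$ are iid with the law of $T_1$ conditioned to exceed that value. This is the usual Markov property of order statistics (see [3]). Thus $n\widehat p-1$ is conditionally binomial, with $n-1$ trials and success probability

$$\pi=\frac{m-F(\Delta)}{1-F(\Delta)}\in[\,m-F(\Delta),\ m\,].$$

The conditional mean of $\widehat p$ is $\pi+(1-\pi)/n$, which is within $F(\Delta)+1/n$ of $m$. Its conditional variance is at most $m/n\le m^2\delta$. This proves (8).

For all $\rho\ge-1$ we have

$$|(1+\rho)^{1/d}-1|\le|\rho|,\qquad |(1+\rho)^{1/d}-1-\rho/d|\le C\rho^2$$

with a constant $C$. The second bound is Taylor's formula for $|\rho|\le1/2$, and follows from the first otherwise. Conditioning on $\Delta$ and using (7) and (8), we obtain

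$$E[\widehat{\mu_{NW}}-B]=O(\varepsilon^d),\qquad E[(\widehat{\mu_{NW}}-B)^2]=O(\varepsilon^d).$$

On the other hand, (7) and Corollary 3.2 give

$$E[B]-\mu=c_1\varepsilon+o(\varepsilon)+O(\zeta),\qquad E[(B-\mu)^2]=O(\varepsilon^2+\zeta^2).$$

Since $d\ge2$, both assertions follow.

q.e.d. ■
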